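# Verifying Loop-Free Quantum Programs with One Boolean Oracle Call: A Computability Threshold at 2/π

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms are often verified for a symbolic register width and an uninterpreted oracle, and many are correct only up to a failure probability. We determine how well the worst failure probability, over all widths and all Boolean oracles, can be bounded automatically for a class of loop-free programs. These programs use Hadamard transforms, XORs and zero tests on registers, and algebraic gates on control qubits.

For programs with one oracle call, an algorithm finds a width and an oracle attaining a $2/\pi-\varepsilon$ fraction of the worst case. The constant is optimal. Separating the programs that can fail with certainty from those that never fail with probability above $2/\pi+\varepsilon$ is as hard as the halting problem. With two calls, the bound $2/\pi+\varepsilon$ becomes $\varepsilon$. For classical randomized programs with the same syntax, the worst case is computable to any additive precision, for any number of calls. The hardness proof combines MIP\*=RE with an elementary repetition lemma for linear constraints on arrays.

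## 1 Introduction

Is a quantum program harder to verify than a classical one? Li, Tagba and Potanin [1] argue that it is not. They translate proofs in the Qafny system [2] into Hoare logic over arrays, so that classical tools can discharge the resulting conditions. Their running example is the Deutsch–Jozsa algorithm: a loop-free program with a symbolic width $n$ and one call to an uninterpreted Boolean function $f$.

Their translation replaces each quantum statement by loops over exponentially long arrays. It bounds the size of the verification conditions, and leaves open whether any tool can discharge them. We compare loop-free quantum programs with loop-free classical programs, on specifications of the form

> for every width $n$ and every oracle $f$, the program fails with probability at most $s$.

To keep numerical precision out of the question, we give the verifier slack. It must accept when the worst failure probability is at most $s$, and must reject only when it is at least some larger number $c$.

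For the classical programs considered here, any slack suffices. For their quantum counterparts, no verifier succeeds with $s=0.64$ and $c=1$, even if the program calls its oracle once. With $s=0.63$ and $c=1$, a verifier for one-call programs exists. The boundary is $s/c=2/\pi$.

### 1.1 Contributions and Roadmap

All results concern the loop-free language with Boolean oracles defined in Section 4.

- We give an algorithm that finds, for a one-call program, a test case within a factor $2/\pi-\varepsilon$ of the worst case over all widths (Section 5).
- We prove that no algorithm achieves a factor above $2/\pi$, and that no positive factor is achievable with two calls (Sections 6 and 7). The hard one-call programs have the shape of Deutsch–Jozsa: a layer of Hadamard gates, the call, and oracle-free postprocessing.
- We conclude that no computable translation into classical programs of the same syntax preserves worst-case failure probabilities to within $1/6$. Every sound proof system with decidable proof checking also misses true bounds that hold with a wide margin.

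## 2 Background

***States as Arrays.*** For a finite set $U$, the space $L^2(U;\mathbb R^\Lambda)$ consists of the arrays $v(u,a)$ with $u\in U$ and $a\in\Lambda$. Its norm is $\|v\|^2=\mathbb E_u\sum_a v(u,a)^2$, where $u$ is uniform. After scaling, a real state of $k$ registers of width $n$ is a unit vector in $L^2((\mathbb F_2^n)^k)$, and control qubits supply the index $a$.

We write $H_x$ for the Hadamard transform of register $x$, and $E_x$ for averaging over $x$. Thus $E_x=H_x|0\rangle\langle0|H_x$. A *contraction* is an operator of norm at most 1.

***Nonlocal Games.*** In a game, two players receive questions drawn from a rational distribution on a finite set, and a predicate judges their answers. The *value* is the supremum of the winning probability over finite-dimensional entangled strategies. It is unchanged if we allow only projective measurements on real spaces, by Naimark dilation and [3].

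**Fact 2.1 (MIP\*=RE [4]).** An algorithm maps each Turing machine $M$ to a game whose value is 1 if $M$ halts on the empty input, and at most $1/2$ otherwise.

***Signs and Gaussians.*** We use three further results.

**Fact 2.2 (Rietz [5], Nesterov [6]).** For a real positive semidefinite matrix $A$, let $\mathrm{sdp}(A)$ be the maximum of $\operatorname{tr}(AX)$ over positive semidefinite $X$ with unit diagonal. Then
$$\tfrac2\pi\,\mathrm{sdp}(A)\le\max_{\xi_z=\pm1}\xi^{\mathsf T}A\xi\le \mathrm{sdp}(A).$$

**Fact 2.3 (Berry–Esseen in $L^1$ [7, Ch. 3]).** For a real vector $v$ and independent uniform signs $z_a$,
$$\mathbb E\Big|\sum_a v_az_a\Big|\le\sqrt{2/\pi}\,\|v\|_2+3\|v\|_\infty .$$
Indeed, for a unit vector $v$, the sum is within Wasserstein distance $3\sum_a|v_a|^3$ of a standard Gaussian.

**Fact 2.4 (Halmos [8]).** Every invertible measure-preserving map of $[0,1]$ is a limit of permutations of dyadic intervals of equal length, in the sense that the induced operators on $L^2[0,1]$ converge strongly.

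## 3 Overview

Consider the Deutsch–Jozsa program, with a flag for the outcome $0$:
$$x\leftarrow H;\quad b\leftarrow HX;\quad b\leftarrow b\oplus f(x);\quad x\leftarrow H;\quad \mathit{err}\leftarrow \mathit{err}\oplus[x=0].$$
After the call, register $x$ holds the entire array $(-1)^{f(x)}$. The remaining statements measure how close this array is to the subspace of constant arrays.

Other postprocessing tests other linear equations. Equations involving Hadamard transforms can certify that one Boolean matrix is obtained from another by permuting its rows. We use row and column permutations to simulate the two players of a nonlocal game. This gives an undecidable problem with a small gap.

We then take a tensor power of the equations. If $M$ does not halt, every approximate solution is spread thinly over many coordinates. A random signed sum of those coordinates is nearly Gaussian, and a Gaussian has correlation at most $\sqrt{2/\pi}$ with an array of signs.

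**The main theorems.** Write $\mathrm{fail}(\mu)$ for the supremum, over widths and Boolean oracles, of the probability that $\mu$ sets $\mathit{err}$. For rationals $0<s<c\le1$, the problem $\mathrm{Gap}(s,c)$ is to distinguish $\mathrm{fail}(\mu)\le s$ from $\mathrm{fail}(\mu)\ge c$, given that one of them holds.

**Proposition 3.1 (Threshold).** For the loop-free programs of Section 4:

1. On classical programs with any number of calls, $\mathrm{Gap}(s,c)$ is decidable.
2. On quantum programs with one call, it is decidable if $s/c<2/\pi$. Otherwise the halting problem reduces to it.
3. On quantum programs with two calls, the halting problem reduces to it for all $0<s<c\le1$.

**Proposition 3.2 (Limits of Translation).** For the one-call quantum programs of Section 4:

1. No computable map to the classical programs of Section 4 preserves $\mathrm{fail}$ to within $1/6$.
2. Let a proof system have decidable proof checking and be sound for bounds on $\mathrm{fail}$. Then there is a program with $\mathrm{fail}(\mu)\le0.64$ for which it cannot prove $\mathrm{fail}(\mu)\le0.99$.

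Both propositions are proved in Section 7.5.

## 4 The Source Language: Loop-Free Oracle Programs

### 4.1 Quantum Programs

A program has finitely many *registers* $x,y,\dots$, all of one symbolic width $n\ge1$, and finitely many *control qubits* $b,\dots$. The syntax is modelled on Qafny:
$$\begin{aligned}
\mu::={}&x\leftarrow H\ \mid\ y\leftarrow y\oplus x\ \mid\ b\leftarrow b\oplus[x=0]\ \mid\ \bar b\leftarrow V\\
&\mid\ b\leftarrow b\oplus f(\bar x,\bar b)\ \mid\ \mathtt{if}\,(b)\,\{\mu\}\ \mid\ \mu;\mu .
\end{aligned}$$
The gate $V$ is a unitary matrix with algebraic entries, independent of $n$. The variables of a basic statement are distinct, and a guard does not occur in its body. The oracle $f$ has a fixed arity and returns one bit. Each occurrence of $f$ is a *call*.

Statements have their usual unitary meaning. Execution starts in the all-zero state and ends by measuring a designated control qubit $\mathit{err}$. Let $\mathrm{fail}(\mu,n,f)$ be the probability of outcome 1. It is a computable algebraic number, and
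$$\mathrm{fail}(\mu)=\sup_{n,f}\mathrm{fail}(\mu,n,f).$$

### 4.2 Classical Programs

A *classical program* has the same syntax. Here $x\leftarrow H$ overwrites $x$ with a uniformly random string, and $V$ is a rational stochastic matrix. A standard restriction argument shows that small widths suffice.

**Theorem 4.1 (Small Classical Test Cases).** Suppose a classical program has $r$ statements of the form $x\leftarrow H$. For every $n_0\ge\max(r,1)$, there are $n\le n_0$ and $f$ with
$$\mathrm{fail}(\mu,n,f)\ge\mathrm{fail}(\mu)-2^{r+1-n_0}.$$

*Proof.* Draw the $r$ random strings in advance. At width $n\ge n_0$, conditioning on their linear independence changes any probability by at most $2^{r-n_0}$.

Fix $n>n_0$ and $f$. Let $J:\mathbb F_2^{n_0}\to\mathbb F_2^n$ be a uniformly random linear injection. It commutes with XOR and preserves zero tests. So a run with strings $(x_i)$ and oracle $f\circ J$ fails with the same probability as a run with strings $(Jx_i)$ and oracle $f$.

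If $(x_i)$ is linearly independent, then $(Jx_i)$ is uniform among independent tuples. Hence some $J$ gives a conditional failure probability at width $n_0$ at least as large as that of $f$ at width $n$. Removing the two conditionings gives the bound. ∎

## 5 Approximating the Worst Case of One Call

Fix a one-call quantum program. Its call, with any enclosing guards, acts as
$$\Pi_*+\sum_z(-1)^{f(z)}\Pi_z .$$
Here $\Pi_z$ projects onto the states in which the guards hold, the target is $|-\rangle$, and the arguments equal $z$. Also $\Pi_*=I-\sum_z\Pi_z$.

Let $W_0$ and $W_1$ be the parts of the program before and after the call. For $z$ an argument tuple or $*$, put
$$v_z=\Pi_{\mathit{err}=1}W_1\Pi_zW_0|0\rangle,\qquad A_n(z,z')=\operatorname{Re}\langle v_z,v_{z'}\rangle .$$
The matrix $A_n$ is positive semidefinite. The failure probability is $\xi^{\mathsf T}A_n\xi$, where $\xi_z=(-1)^{f(z)}$ and $\xi_*=1$. Since $\xi$ and $-\xi$ give the same value, Fact 2.2 yields
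$$\tfrac2\pi\,\mathrm{sdp}(A_n)\le\max_f\mathrm{fail}(\mu,n,f)\le\mathrm{sdp}(A_n).\tag{1}$$
It remains to handle all widths at once.

A *pattern* is a function $P=1_Y\cdot(-1)^q$ on $\mathbb F_2^d$, where $Y$ is a possibly empty affine subspace and $q$ is a polynomial of degree at most 2. These are the amplitude functions of real stabilizer states [9]. There are finitely many for each $d$. Put
$$P^{\otimes n}(x_1,\dots,x_d)=\prod_{i=1}^nP(x_1[i],\dots,x_d[i]).$$
A family of functions indexed by $n$ is *tame* if it has the form $\sum_P\lambda_P(t)P^{\otimes n}$. Here $t=2^{-n/2}$, and the $\lambda_P$ are Laurent polynomials with algebraic coefficients. For $d=0$, a tame family is a Laurent polynomial in $t$ once the parity of $n$ is fixed.

**Lemma 5.1 (Closure).** Tame families are effectively closed under sums, products, conjugation, linear substitution, and summation over a register. Each block of $A_n$, obtained by fixing the control bits of its indices, is tame. We treat $*$ as an index with no registers.

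*Proof.* Patterns are closed under products and linear substitution. Consider summing a pattern over one variable $\beta$. If $\beta$ occurs in an equation defining $Y$, solve for it and substitute. Otherwise write $q=\beta L+q'$, with $L$ affine and $L,q'$ free of $\beta$. The sum is then $2\cdot1_Y\,[L=0]\,(-1)^{q'}$. On registers, the factor 2 becomes $2^n=t^{-2}$.

For fixed control bits, the matrix entries of each oracle-free statement are tame. In particular, $H_x$ has entries $t(-1)^{x\cdot x'}$. The entries of $\Pi_z$ are tame jointly in $z$. So $A_n$ is built by the listed operations. ∎

The next proof uses the usual reduction of a semidefinite program to a matrix algebra [10].

**Lemma 5.2 (All Widths).** Given a one-call program and a rational $\theta$, one can decide whether $\mathrm{sdp}(A_n)>\theta$ for some $n$.

*Proof.* Let $\mathcal A_n$ consist of the matrices whose blocks are real combinations of the functions $P^{\otimes n}$. By Lemma 5.1, it is an algebra containing $I$ and $A_n$. It is closed under transposition, and under the map $\Delta$ that erases off-diagonal entries.

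Let $\mathcal E$ be the orthogonal projection onto $\mathcal A_n$ in the Frobenius inner product. It commutes with $\Delta$ and with transposition, because both are self-adjoint and preserve $\mathcal A_n$.

It also preserves positivity. If $X\succeq0$, the negative part $N\succeq0$ of $\mathcal EX$ is a polynomial in $\mathcal EX$, so it lies in $\mathcal A_n$. Then
$$-\|N\|_F^2=\langle\mathcal EX,N\rangle=\langle X,N\rangle\ge0,$$
and $N=0$.

Thus $\mathcal E$ preserves feasibility and the objective, and we may take $X\in\mathcal A_n$. The square root of $X$ is then in $\mathcal A_n$ too. Consequently $\mathrm{sdp}(A_n)>\theta$ exactly when some $B\in\mathcal A_n$ satisfies
$$\|\Delta(B^{\mathsf T}B)-I\|_F^2=0,\qquad\operatorname{tr}(A_nB^{\mathsf T}B)>\theta .$$

The number of coefficients describing $B$ is independent of $n$. For each parity of $n$, both expressions are computable polynomials in these coefficients and $t^{\pm1}$. Quantifier elimination over the reals describes the admissible $t>0$ as a finite union of intervals with algebraic endpoints. If this union contains an interval $(0,\tau)$, the answer is yes. Otherwise only finitely many $n$ need checking. ∎

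**Theorem 5.3 (Finding a Test Case).** Given a one-call quantum program $\mu$ and a rational $\varepsilon\in(0,1)$, one can compute $n$ and $f$ with
$$\mathrm{fail}(\mu,n,f)\ge(2/\pi-\varepsilon)\,\mathrm{fail}(\mu).$$

*Proof.* Let $S=\sup_n\mathrm{sdp}(A_n)$. By (1), $\mathrm{fail}(\mu)\le S\le\pi/2$. Lemma 5.2 decides whether $S=0$, in which case any test case works.

Otherwise, bisection finds a rational $\theta$ with $(1-\varepsilon)S\le\theta<S$. By (1), some test case fails with probability above $2\theta/\pi$. Enumerate test cases until one is found. ∎

## 6 The Intermediate Representation: Linear Constraints on Arrays

We first identify operators that postprocessing can apply. A family $K=(K_n)$ is *realizable* if
$$K_n=\langle0|W_n|0\rangle$$
for some oracle-free, XOR-free program $W$ with real gates. The bra and ket refer to auxiliary control qubits. Operators are padded with zeros to fit a whole number of control qubits.

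Every realizable operator is a contraction. Running $W$ on a state $v$, and setting $\mathit{err}$ when the auxiliary qubits are all zero, gives failure probability $\|Kv\|^2$.

**Lemma 6.1 (Realizable Operators).** The operators $H_x$ and $E_x$ are realizable, as is every fixed real algebraic contraction on control qubits. Realizable families are effectively closed under products, tensor products, averages of two families, and $K\mapsto I-K^{\mathsf T}K$.

*Proof.* The transform $H_x$ is a statement. For $E_x$, apply $H_x$, flip a fresh qubit unless $x=0$, and apply $H_x$ again. A fixed contraction $K$ is a block of the algebraic orthogonal matrix
$$\begin{pmatrix}K&\sqrt{I-KK^{\mathsf T}}\\ \sqrt{I-K^{\mathsf T}K}&-K^{\mathsf T}\end{pmatrix}.$$

For products and tensor products, use separate auxiliary qubits. For an average, apply a Hadamard gate to a fresh qubit, let that qubit select one of the two programs, and apply the gate again.

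Finally, suppose $W$ realizes $K$. Run $W$, flip a fresh qubit if the auxiliary qubits of $W$ are all zero, and run $W^{-1}$. The resulting block is
$$\langle0|W^{\mathsf T}(I-|0\rangle\langle0|)W|0\rangle=I-K^{\mathsf T}K .\qquad∎$$

In particular, consider a finite sum of terms, each a word in the $H_x$ and $E_x$ tensored with a rational matrix. Some computable positive rational multiple of this sum is realizable.

Now let $U=(\mathbb F_2^n)^k$, and let $\Lambda$ be a set of $m\ge2$ labels. A *labelling* $\ell:U\to\Lambda$ is represented by the unit vector $e_\ell(u,a)=[\ell(u)=a]$. For any array $v$, define
$$\operatorname{mean}(v)=\mathbb E_u\sum_av(u,a),\qquad (Dv)(u)=\sum_av(u,a)-\operatorname{mean}(v).$$
Every labelling satisfies $De_\ell=0$.

**Definition 6.2.** A *constraint system* consists of $k$, $\Lambda$, a realizable family $R$ with domain $L^2(U;\mathbb R^\Lambda)$, and a rational $\delta\in(0,1]$, such that
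$$\delta\|Dv\|\le\|Rv\|\quad\text{for all }n\text{ and }v.$$
It is *satisfiable* if $Re_\ell=0$ for some $n$ and $\ell$. It is *far* if $\|Re_\ell\|\ge\delta$ for all $n$ and $\ell$.

## 7 Translating Turing Machines to Oracle Programs

The translation passes from games to Boolean arrays, then to constraint systems, and finally to programs. Fix a machine $M$ and its game from Fact 2.1.

### 7.1 Translating Games to Boolean Arrays

Let $Q$ be the question set. By adding losing answers, assume that the answer set is $\mathbb F_2^d$. Put $G=Q\times\mathbb F_2^d$. For a family $\Phi=(\Phi_{gh})_{g,h\in G}$ in a real Hilbert space, define $w(\Phi)\ge0$ by
$$w(\Phi)^2=\mathop{\mathbb E}_{i,j}\ \sum_{(a,a')\text{ wins on }(i,j)}\Big\|\mathop{\mathbb E}_{\alpha,\alpha'}(-1)^{\alpha\cdot a+\alpha'\cdot a'}\,\Phi_{(i,\alpha),(j,\alpha')}\Big\|^2 .$$
Here $(i,j)$ follows the question distribution and $\alpha,\alpha'$ are uniform. The function $w$ is a seminorm. Parseval's identity gives
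$$w(\Phi)\le\max_{g,h}\|\Phi_{gh}\|.\tag{2}$$

**Lemma 7.1 (Boolean Strategies).**

1. Suppose $M$ does not halt. For all finite-dimensional real contractions $A_g,B_h$ and all $\psi$ with $\|\psi\|\le1$, the family $\Phi_{gh}=(A_g\otimes B_h)\psi$ has $w(\Phi)^2\le1/2$.
2. Suppose $M$ halts. For all sufficiently large $n$, there are $\psi:\mathbb F_2^n\times\mathbb F_2^n\to\{\pm1\}$ and permutations $\rho_g,\sigma_h$ of $\mathbb F_2^n$ such that $\Phi_{gh}(x,y)=\psi(\rho_gx,\sigma_hy)$ has $w(\Phi)^2\ge5/8$.

*Proof.* (1) Put $\hat A_i^a=\mathbb E_\alpha(-1)^{\alpha\cdot a}A_{(i,\alpha)}$. By Parseval,
$$\sum_a(\hat A_i^a)^{\mathsf T}\hat A_i^a=\mathbb E_\alpha A_{(i,\alpha)}^{\mathsf T}A_{(i,\alpha)}\preceq I .$$
Add the deficit to one outcome to obtain a measurement. Do the same for the second player, and normalize $\psi$ if it is nonzero. This strategy wins with probability at least $w(\Phi)^2$.

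(2) We use the Gaussian action of an orthogonal representation [11]. Fix $\gamma>0$. Take a real projective strategy that wins with probability at least $1-\gamma$, and write its state as a matrix $\chi$.

From the first player's projections $P_i^a$, form $A_{(i,\alpha)}=\sum_a(-1)^{\alpha\cdot a}P_i^a$. Form $B_h$ likewise. These matrices are symmetric and orthogonal, and $\hat A_i^a=P_i^a$. So the family $(A_g\otimes B_h)\chi$ has $w^2\ge1-\gamma$.

Let $x,y$ be independent standard Gaussian vectors, and put $\Psi(x,y)=x^{\mathsf T}\chi y$. The map $\chi\mapsto\Psi$ is an isometry. It sends $(A_g\otimes B_h)\chi$ to $\Psi(A_gx,B_hy)$.

Giving the players an unused maximally entangled state replaces $\Psi$ by a normalized sum of independent copies of itself. These sums have variance 1, so the central limit theorem also gives convergence of their absolute first moments. We may therefore assume
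$$\mathbb E|\Psi|\ge\sqrt{2/\pi}-\gamma .$$

The substitutions $(x,y)\mapsto(A_gx,B_hy)$ preserve Gaussian measure. By (2), there is a linear contraction $K$ such that, for every square-integrable $\Theta$,
$$\|K\Theta\|=w\big((\Theta(A_gx,B_hy))_{g,h}\big).$$
We have $\|(I-K^{\mathsf T}K)\Psi\|^2\le\langle\Psi,(I-K^{\mathsf T}K)\Psi\rangle\le\gamma$. Hence
$$\|K\operatorname{sgn}\Psi\|\ \ge\ \langle\operatorname{sgn}\Psi,K^{\mathsf T}K\Psi\rangle\ \ge\ \sqrt{2/\pi}-\gamma-\sqrt\gamma .$$
Since $2/\pi>5/8$, this exceeds $\sqrt{5/8}$ for small $\gamma$.

Finally, identify each Gaussian space with $[0,1]$, up to null sets. Approximate the finitely many maps $A_g,B_h$ by dyadic permutations, using Fact 2.4. Approximate $\operatorname{sgn}\Psi$ in $L^2$ by a sign function that is constant on dyadic squares. Tensor products of strongly convergent isometries converge strongly, so by (2) the strict inequality survives. All these objects are defined on the grid of $2^n$ intervals for every sufficiently large $n$. ∎

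### 7.2 Translating Permutations to Linear Constraints

We encode a permutation by a Boolean function, as in the Bernstein–Vazirani algorithm [12]. For a permutation $\rho$ of $\mathbb F_2^n$, put
$$p(x,x')=(-1)^{x'\cdot\rho x},\qquad q(x,x')=(-1)^{x\cdot\rho^{-1}x'} .$$
For every function $\psi$ of $x'$,
$$\begin{aligned}
\big(H_xH_{x'}(q\psi)\big)(x,x')&=2^{-n}\sum_{\xi,\xi'}(-1)^{\xi\cdot(x+\rho^{-1}\xi')+x'\cdot\xi'}\,\psi(\xi')\\
&=p(x,x')\,\psi(\rho x).
\end{aligned}\tag{3}$$

Take four registers $x,x',y,y'$. A label consists of a bit $\kappa\in\{0,1\}$ and signs named $\psi,\varphi_g,\Phi_{gh},p_g,q_g,p'_h,q'_h$, for $g,h\in G$. A labelling turns each name into a function on $U$. We impose three groups of equations.

**(A)** Each sign function equals its average over the two registers not listed for it:
$$\psi(x',y'),\quad\varphi_g(x,y'),\quad\Phi_{gh}(x,y),\quad p_g,q_g\,(x,x'),\quad p'_h,q'_h\,(y,y').$$

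**(B)** For all $g$ and $h$,
$$H_xH_{x'}(q_g\psi)=p_g\varphi_g,\qquad H_yH_{y'}(q'_h\varphi_g)=p'_h\Phi_{gh}.$$

**(C)** The payoff reaches its threshold, with $\kappa$ supplying the slack:
$$w(\Phi)^2=5/8+\lambda\,\mathbb E\kappa .$$

To define $\lambda$, observe that $w(\Phi)^2=\mathbb E_u\,w(\Phi(u))^2$. The number $w(\Phi(u))^2-5/8$ is rational and depends only on the label at $u$. Let $L$ be a common denominator of its possible values, choose an integer $e$ with $2^e\ge L$, and set $\lambda=2^e/L$.

**Lemma 7.2 (Valid Constraint Translation).** From $M$ one can compute a constraint system that is satisfiable if $M$ halts and far otherwise.

*Proof.* For $\tau:\Lambda\to\mathbb Q$, the linear map $v\mapsto\sum_a\tau(a)v(\cdot,a)$ sends $e_\ell$ to $\tau\circ\ell$. In particular, products of components of a label are linear in $e_\ell$. So each equation above has the form $R_je_\ell=0$, where $R_j$ is a sum of the kind described after Lemma 6.1.

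Stack these operators together with $D$. Multiply by a rational $\nu\in(0,1]$ that makes the result $R$ realizable, and set $\delta=\nu/200$. Then $\delta\|Dv\|\le\|Rv\|$, so we have a constraint system.

*Suppose $M$ halts.* Take $\psi,\rho_g,\sigma_h,\Phi$ from Lemma 7.1(2), with $2n\ge e$. Put $\varphi_g(x,y')=\psi(\rho_gx,y')$, and encode the permutations as above. Then (A) holds, and (B) follows from (3).

Since $\Phi$ depends on two registers, $w(\Phi)^2-5/8$ is an integer multiple of $1/(L\,2^{2n})$. It also lies in $[0,1]$. Its quotient by $\lambda$ is therefore an integer multiple of $2^{-4n}$ in $[0,1]$. So $\kappa$ can be chosen to satisfy (C).

*Suppose $M$ does not halt,* and assume $\|Re_\ell\|<\delta$. Then every equation holds up to an $L^2$ error of $\beta=1/200$. Let a bar denote the average prescribed in (A). Each barred function takes values in $[-1,1]$ and is within $\beta$ of the original.

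Define a map from functions of $x'$ to functions of $x$ by
$$A_g\chi=E_{x'}\big[\bar p_g\,H_xH_{x'}(\bar q_g\chi)\big].$$
It is a composition of contractions. Define $B_h$ in the same way from $\bar p'_h$ and $\bar q'_h$.

By (B), the function $H_xH_{x'}(\bar q_g\bar\psi)$ is within $3\beta$ of $p_g\varphi_g$. Also $\|\bar p_gp_g\varphi_g-\varphi_g\|=\|\bar p_g-p_g\|\le\beta$. Multiplying by $\bar p_g$ and averaging over $x'$ and $y$ gives
$$\|(A_g\otimes I)\bar\psi-\bar\varphi_g\|\le4\beta .$$
Likewise $\|(I\otimes B_h)\bar\varphi_g-\bar\Phi_{gh}\|\le4\beta$. Together these give
$$\|\Phi_{gh}-(A_g\otimes B_h)\bar\psi\|\le9\beta .$$

By Lemma 7.1(1) and (2), $w(\Phi)^2\le(2^{-1/2}+9\beta)^2<0.57$. But (C) gives $w(\Phi)^2\ge5/8-\beta=0.62$, a contradiction. ∎

### 7.3 Amplifying the Gap

The gap $\delta$ depends on $M$, and we need to make it nearly total. Our constraints contain Hadamard transforms, so they are not the local constraints treated by the usual parallel repetition theorems. We argue directly about the tensor power.

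For $F\in L^2(U^T;\mathbb R^{\Lambda^T})$, let $R^{(i)}F$ and $D^{(i)}F$ denote the result of applying $R$ and $D$ in tensor factor $i$.

**Lemma 7.3 (Repetition).** Consider a far constraint system, at any width. If $\|F\|\le1$ and $\|R^{(i)}F\|\le\eta$ for all $i\le T$, then
$$\mathbb E_u\|F(u,\cdot)\|_\infty\ \le\ \frac{3\eta}{\delta^2}+\frac{3m}{\delta\sqrt T}.$$

*Proof.* **Step 1: one factor.** Let $v\in L^2(U;\mathbb R^\Lambda)$. Let $\ell(u)$ maximize $|v(u,\cdot)|$, and let $s_v(u)$ be the second largest of these absolute values. We have
$$v(u,\ell(u))-\operatorname{mean}(v)=(Dv)(u)-\sum_{a\ne\ell(u)}v(u,a).$$
Every other entry at $u$ has absolute value at most $s_v(u)$. Hence
$$\|v-\operatorname{mean}(v)\,e_\ell\|\le\|Dv\|+2m\|s_v\| .$$
Since $R$ is a contraction and the system is far,
$$\delta\,|\operatorname{mean}(v)|\le\|Rv\|+\|Dv\|+2m\|s_v\|.$$
Using $\delta\|Dv\|\le\|Rv\|$ and $\delta\le1$, we obtain
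$$|\operatorname{mean}(v)|\le\frac{2}{\delta^2}\|Rv\|+\frac{2m}{\delta}\|s_v\|.\tag{4}$$

**Step 2: slices have small means.** Fixing the coordinates $u_{-i}$ and $a_{-i}$ outside factor $i$ turns $F$ into a *slice* in $L^2(U;\mathbb R^\Lambda)$. For each $i$ and $u_{-i}$, select an $a_{-i}$ whose slice has the largest absolute mean. Call this absolute mean $c_i(u_{-i})$.

Fix $u\in U^T$. For each $i$, the selected $a_{-i}$ determines a line of $m$ labels in $\Lambda^T$. Draw an edge between the two labels on this line at which $|F(u,\cdot)|$ is largest. Let $s_i(u)$ be the smaller of the two absolute values.

Edge $i$ changes only coordinate $i$. A cycle would therefore change some coordinate exactly once, which is impossible. So the $T$ edges form a forest. Root each tree, and charge each edge to its endpoint farther from the root. No label is charged twice, so
$$\sum_i s_i(u)^2\le\|F(u,\cdot)\|_2^2.\tag{5}$$

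Apply (4) to the selected slices $v$, and average over $i$ and $u_{-i}$. By Cauchy–Schwarz, the average of $\|Rv\|$ is at most $\eta$. By Cauchy–Schwarz and (5), the average of $\|s_v\|$ is at most $T^{-1/2}$. Thus
$$\mathbb E_{i,u}\,c_i(u_{-i})\le\frac{2\eta}{\delta^2}+\frac{2m}{\delta\sqrt T}.\tag{6}$$

**Step 3: a large entry forces large means.** Fix $u$, and let $a$ maximize $|F(u,\cdot)|$. The sum of $F(u,\cdot)$ along the line through $a$ in direction $i$ is the mean of a slice plus $(D^{(i)}F)(u,a_{-i})$.

Let $r_i(u)$ be the Euclidean norm of the entries on this line other than the one at $a$. Then
$$|F(u,a)|\le c_i(u_{-i})+\|(D^{(i)}F)(u,\cdot)\|_2+\sqrt m\,r_i(u).$$
These lines meet only at $a$, so $\sum_ir_i(u)^2\le\|F(u,\cdot)\|_2^2$.

Average over $i$ and $u$. The second term contributes at most $\eta/\delta$, by Definition 6.2 applied to every slice. The third contributes at most $\sqrt{m/T}$. Adding (6) proves the lemma. ∎

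### 7.4 Translating Constraints to Programs

Take the system of Lemma 7.2 and a rational $\varepsilon\in(0,1)$. Put $\zeta=\varepsilon/20$, and choose positive integers $r$ and $T$ with
$$\frac{3}{\delta^2\sqrt{2r}}+\frac{3m}{\delta\sqrt T}\le\zeta .$$
By Lemma 6.1, the symmetric contraction
$$C=\big((I-R^{\mathsf T}R)^r\big)^{\otimes T}$$
is realizable. It fixes $e_\ell^{\otimes T}$ whenever $Re_\ell=0$.

Since $\theta(1-\theta)^{2r}\le1/(2r)$ on $[0,1]$, we have $\|R^{(i)}C\|\le(2r)^{-1/2}$. If the system is far, Lemma 7.3 therefore gives
$$\mathbb E_u\|(Cv)(u,\cdot)\|_\infty\le\zeta\quad\text{for every unit vector }v.\tag{7}$$

To read a label from a Boolean oracle, we use the degree-one embedding of Briët, Regev and Saket [13]. For $z\in\{\pm1\}^{\Lambda^T}$, put
$$(\Gamma F)(u,z)=\sum_aF(u,a)\,z_a .$$
This is an isometry, with transpose $(\Gamma^{\mathsf T}\phi)(u,a)=\mathbb E_z\,z_a\,\phi(u,z)$. The transpose acts on a number of control qubits independent of $n$, so it is realizable.

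**The program $\mu_1$.** Store $u$ in $4T$ registers and $z$ in $m^T$ control qubits, and apply Hadamard transforms to all of them. Call $f(u,z)$ with the target in state $|-\rangle$. This prepares $\phi=(-1)^f$. Then run the program realizing $C\Gamma^{\mathsf T}$, and set $\mathit{err}$ as in Section 6. We obtain
$$\mathrm{fail}(\mu_1,n,f)=\|C\Gamma^{\mathsf T}\phi\|^2 .$$

**The program $\mu_2$.** Use two calls to prepare $\phi(u,z)\phi(u,z')$. Apply $\Gamma^{\mathsf T}$ to $z$ and to $z'$, followed by the contraction $|a,a'\rangle\mapsto[a=a']\,|a\rangle$. The resulting array is
$$Z(u,a)=\big((\Gamma^{\mathsf T}\phi)(u,a)\big)^2 .$$
Then apply $C$ and set $\mathit{err}$ in the same way, so that $\mathrm{fail}(\mu_2,n,f)=\|CZ\|^2$.

### 7.5 Translation Completeness and Soundness

**Theorem 7.4 (Translation).** From a Turing machine $M$ and a rational $\varepsilon\in(0,1)$, one can compute XOR-free quantum programs $\mu_1$ and $\mu_2$ of Section 4, with one and two calls respectively, that have the following properties.

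- *Completeness.* If $M$ halts, both programs fail with probability 1 for some width and oracle.
- *Soundness.* If $M$ does not halt, then $\mathrm{fail}(\mu_1)\le2/\pi+\varepsilon$ and $\mathrm{fail}(\mu_2)\le\varepsilon$.

*Proof.* Suppose $M$ halts, and take $\ell$ with $Re_\ell=0$. Choose the oracle with
$$\phi(u,z)=z_{(\ell(u_1),\dots,\ell(u_T))}.$$
Then $\Gamma^{\mathsf T}\phi=Z=e_\ell^{\otimes T}$. This is a unit vector fixed by $C$, so both programs fail with probability 1.

Suppose $M$ does not halt. Fix any width, any oracle, and any unit vector $v$. Put $F=Cv$. By Fact 2.3 and (7),
$$\langle C\Gamma^{\mathsf T}\phi,v\rangle=\langle\phi,\Gamma F\rangle\le\mathbb E_{u,z}|\Gamma F|\le\sqrt{2/\pi}+3\zeta .$$
Maximizing over $v$ gives $\mathrm{fail}(\mu_1)\le(\sqrt{2/\pi}+3\zeta)^2\le2/\pi+\varepsilon$.

For $\mu_2$, Bessel's inequality gives $\sum_aZ(u,a)\le1$ for every $u$. Since $Z\ge0$,
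$$\langle CZ,v\rangle=\langle Z,F\rangle\le\mathbb E_u\|F(u,\cdot)\|_\infty\le\zeta .$$
Hence $\mathrm{fail}(\mu_2)\le\zeta^2\le\varepsilon$. ∎

*Proof of Proposition 3.1.* For (1), apply Theorem 4.1 with error less than $c-s$. Check whether any of the finitely many test cases fails with probability above $s$.

For (2), first suppose $s/c<2/\pi$. Apply Theorem 5.3 with $(2/\pi-\varepsilon)c>s$, and compare the failure probability of the returned test case with $s$.

Otherwise $s/c>2/\pi$, because $\pi$ is irrational. Apply Theorem 7.4 with $2/\pi+\varepsilon\le s/c$. Multiply all failure probabilities by $c$, using a fresh qubit with amplitude $\sqrt c$ on $|1\rangle$. This reduces the halting problem to $\mathrm{Gap}(s,c)$.

For (3), do the same with $\mu_2$ and $\varepsilon\le s/c$. ∎

*Proof of Proposition 3.2.* Choose $\varepsilon$ with $2/\pi+\varepsilon\le0.64$. A map as in (1) would reduce the halting problem to classical $\mathrm{Gap}(0.64+\frac16,\frac56)$, which is decidable.

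If (2) failed, $M$ would run forever exactly when the system proves $\mathrm{fail}(\mu_1)\le0.99$. Non-halting would then be recursively enumerable. ∎

## 8 Related Work

***Quantum Program Verification.*** Our results are consistent with the translation of Li, Tagba and Potanin [1], whose target language has loops. They show that, once failure bounds are allowed in specifications, no classical back end can be complete even for one-call loop-free programs. Muroya, Chatterjee and Henzinger [14] give a decision procedure for loop-free programs on specified noisy hardware. Chareton, Issa and Péchoux [15] prove undecidability for a logic whose assertions contain unbounded sums and integer arithmetic. Our specifications contain only a rational bound.

***Grothendieck Inequalities.*** Aaronson et al. [16] relate one-query algorithms to quadratic polynomials through Grothendieck's inequality. The closest predecessor of our threshold is due to Briët, Regev and Saket [13]. They prove that beating $2/\pi$ is NP-hard for an explicitly given positive semidefinite form. We use their embedding and its Gaussian analysis. Their reduction starts from smooth Label Cover, which Lemmas 7.2 and 7.3 replace here. In our setting the constant limits all algorithms, whatever their running time.

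***Undecidable Approximation.*** The undecidability itself comes from Ji et al. [4]. Later work transfers it to restricted games, such as the tilted XOR games of Cleve, Culf and Taller [17], and to subgroup tests [18]. Those problems optimize over arbitrary measurements or permutations. Here the program fixes every operation except one Boolean function, and the hardness has a matching algorithm.

## 9 Conclusion, Future Work, and Limitations

For the loop-free language studied here, verifying failure bounds is strictly harder for quantum programs than for classical randomized ones. One Boolean oracle call already makes the problem undecidable, and $2/\pi$ is the exact boundary.

Theorem 7.4 applies to every extension of the language. It also holds with Clifford+T gates on the control qubits, if failure probability 1 is weakened to $1-\varepsilon$. To see this, absorb the guards into each gate and approximate the result. The number of gates is independent of $n$, so the error is uniform in $n$ and $f$.

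We have not extended the algorithm to modular arithmetic or the quantum Fourier transform. Neither the algorithm nor the reduction is claimed to be efficient, and the hard programs use an unbounded number of registers. Whether a fixed number suffices is open.

The comparison with classical programs uses both loop-freeness and the Boolean range of the oracle. General classical programs with loops already have undecidable verification problems. In view of [18], we also do not expect Theorem 4.1 to extend to oracles that return whole registers.
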